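# Coin Sampling under Geodesic Convexity Alone: A Counterexample and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Coin sampling, due to Sharrock and Nemeth (2023), minimises a functional over probability measures without a learning rate. Its $O(\sqrt{\log T/T})$ guarantee rests on geodesic convexity, a gradient bound, and a technical condition with no known general method of verification. We show that this condition cannot be dropped: without it, the original algorithm can converge to the wrong measure. We then give two modified algorithms which do not need it. In the first, the particles pool their wealth, and the Hilbert-space regret bound for coin betting holds for all geodesically convex functionals. The second doubles its stake after large wins, and also removes the logarithm. It matches optimally tuned Wasserstein subgradient descent up to a universal constant and a logarithmic number of additional queries, without knowing the distance to the target, the gradient bound, or the horizon. A Langevin version attains this rate in Kullback-Leibler divergence, in the infinite-particle regime, for every convex potential with a known Lipschitz constant.

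## 1. Introduction

Many sampling methods can be read as solvers for the problem

$$\pi\in\operatorname*{arg\,min}_{\mu\in\mathcal P_2(\mathbb R^d)}\mathcal F(\mu),$$

where $\mathcal F$ measures dissimilarity from a target $\pi\propto e^{-U}$ (Wibisono, 2018; Durmus et al., 2019). If $\mathcal F$ is geodesically convex with subgradients bounded by $L$, then $T$ steps of Wasserstein subgradient descent achieve error

$$L\,W_2(\mu_0,\pi)/\sqrt T \tag{1}$$

(Guo et al., 2022). The learning rate which gives (1) depends on the unknown distance $W_2(\mu_0,\pi)$.

Sharrock and Nemeth (2023) eliminated the learning rate by letting each particle follow the coin-betting strategy of Orabona and Pál (2016). Their main result, Proposition 3.3, gives a rate of order $\sqrt{\log T/T}$. It requires an extra condition relating the particle trajectories to optimal transport maps, and they asked whether verifiable assumptions would suffice. Sharrock and Nemeth (2025) report that coin sampling still has no such guarantee. They propose instead a step-size schedule, Fuse, based on the distance-over-gradients rule of Ivgi et al. (2023), and recover (1) up to logarithmic factors. This is the strongest earlier result on the Wasserstein space that we know of.

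More is known in Euclidean space. With exact gradients, Carmon and Hinder (2022) lose only a doubly logarithmic factor, and Defazio and Mishchenko (2023) lose only a constant asymptotically. For regret, and for expected error under noise, a square-root logarithmic loss is unavoidable (Streeter and McMahan, 2012; Carmon and Hinder, 2024).

The obstacle to coin betting on the Wasserstein space is that the optimal coupling to $\pi$ changes at every step, so a particle has no fixed comparator. This obstacle disappears for functionals which are convex along all couplings. Continuous geodesically convex functionals have this property when $d\ge2$ (Cavagnari et al., 2023; see also Parker, 2023), but the Kullback-Leibler (KL) divergence does not.

In this paper, we first show that the obstacle is real: the original algorithm can fail under its two standard assumptions (Theorem 1). We then prove that a small change to the betting game gives the $\sqrt{\log T/T}$ rate with no extra condition (Theorem 2). Our main result is that a different betting rule attains (1) with no logarithmic factor (Theorem 3). It extends to Langevin sampling, where no assumption on the iterates is needed (Theorem 4).

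## 2. Preliminaries

### 2.1. Optimisation in Wasserstein Space

Write $\mathcal P_2$ for the probability measures on $\mathbb R^d$ with finite second moment, $W=W_2$ for the quadratic Wasserstein distance, and $m(\mu)$ for the mean of $\mu$.

A functional $\mathcal F:\mathcal P_2\to(-\infty,\infty]$ is *geodesically convex* if any $\mu,\nu$ in its domain are joined by a constant-speed geodesic $(\lambda_s)_{s\in[0,1]}$ with $\mathcal F(\lambda_s)\le(1-s)\mathcal F(\mu)+s\mathcal F(\nu)$.

We call $\xi\in L^2(\mu)$ a *subgradient* at $\mu$ if $\mathcal F(\mu)<\infty$ and, for every $\nu\in\mathcal P_2$, some optimal coupling $\gamma$ of $\mu$ and $\nu$ satisfies

$$\mathcal F(\nu)\ge\mathcal F(\mu)+\int\langle\xi(x),y-x\rangle\,\gamma(\mathrm dx,\mathrm dy). \tag{2}$$

The Wasserstein gradient $\nabla_{W_2}\mathcal F(\mu)$ of a geodesically convex functional has this property (Ambrosio et al., 2008, Chapter 10). We abbreviate $\|\xi\|_{L^2(\mu)}$ to $\|\xi\|$.

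### 2.2. Coin Wasserstein Gradient Descent

In Algorithm 1 of Sharrock and Nemeth (2023), a particle started at $x_0\sim\mu_0$ observes the outcomes $c_t=-\nabla_{W_2}\mathcal F(\mu_t)(x_t)/L$, where $\mu_t$ is the law of $x_t$. Its position and wealth follow

$$x_t=x_0+\frac{w_{t-1}}{t}\sum_{s=1}^{t-1}c_s,\qquad w_t=w_{t-1}+\langle c_t,x_t-x_0\rangle. \tag{3}$$

They assume that $\mathcal F$ is proper, lower semi-continuous and geodesically convex, and that $|c_t|\le1$. Under their additional Assumption B.1, with constant $K$, their bound for $\bar\mu_T=\frac1T\sum_{t=1}^T\mu_t$ is

$$\mathcal F(\bar\mu_T)-\mathcal F(\pi)\le\frac LT\left[w_0+\int|x|\sqrt{T\ln\Big(1+\tfrac{96K^2T^2|x|^2}{w_0^2}\Big)}\,\mathrm d\pi+\int|x|\sqrt{T\ln\Big(1+\tfrac{96T^2|x|^2}{w_0^2}\Big)}\,\mathrm d\mu_0\right]. \tag{4}$$

The passage to $\bar\mu_T$ also uses convexity of $\mathcal F$ under mixtures. This holds for the KL divergence, but does not follow from geodesic convexity.

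## 3. Coin Sampling with Shared Wealth

In (3), each particle has its own wealth, and hence its own effective step size. Both of our algorithms use a single scale for the whole population.

### 3.1. Pooled Coin Sampling

We make two changes to (3). Winnings are averaged over the population. In addition, all bets are placed from the common point $m=m(\mu_0)$, and the initial position of a particle is treated as its first outcome.

> **Algorithm 1: Pooled Coin Sampling**
>
> **Input:** $\mu_0\in\mathcal P_2$, and $w_0>0$ with $w_0\ge2W(\mu_0,\delta_m)$. Set $c_0(x)=2(x-m)/w_0$.
>
> **For** $t=1,2,\dots$:
>
> 1. Set $\varphi_t=m+\frac{w_{t-1}}{t+1}\sum_{s=0}^{t-1}c_s$ and $\mu_t=(\varphi_t)_\#\mu_0$.
> 2. Query a subgradient $\xi_t$ at $\mu_t$. Take any $L_t>0$ with $L_t\ge\|\xi_t\|$, and set $c_t=-(\xi_t\circ\varphi_t)/L_t$.
> 3. Set $w_t=w_{t-1}+\int\langle c_t,\varphi_t-m\rangle\,\mathrm d\mu_0$.

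Note that $\mu_1=\mu_0$. A change in wealth now dilates the whole measure, and dilations preserve the optimality of couplings. This is the cone structure of the Wasserstein space (Takatsu and Yokota, 2012).

### 3.2. Doubling Coin Sampling

Our second algorithm uses two operations.

- $\mathrm{Step}(\mu,a)$ queries a subgradient $\xi$ at $\mu$, updates a running maximum $G\leftarrow\max\{G,\|\xi\|\}$, and returns $(\mathrm{id}-a\xi/G)_\#\mu$. Initially $G=0$. If the first subgradient is zero, then $\mu_0$ is optimal and we stop.
- $\mathrm{Double}(\mu,\rho)$ returns the law of $2X-Z$, where $(X,Z)$ is any optimal coupling of $\mu$ and $\rho$.

> **Algorithm 2: Doubling Coin Sampling**
>
> **Input:** $\mu_0\in\mathcal P_2$ and $r_0>0$. Set $\rho=\mu_0$ and $r=r_0$.
>
> **For** stages of size $n=1,2,4,8,\dots$:
>
> 1. Set $r\leftarrow\max\{r,\,W(\rho,\mu_0)/3\}$ and $\mu\leftarrow\rho$.
> 2. *Betting.* Repeat until $n$ steps have been accepted:
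>    - Set $a=r/\sqrt n$ and $\mu^+=\mathrm{Step}(\mu,a)$.
>    - If $W^2(\mu^+,\rho)\le W^2(\mu,\rho)+9a^2$, accept the step: $\mu\leftarrow\mu^+$.
>    - Otherwise, set $\mu\leftarrow\mathrm{Double}(\mu,\rho)$ and $r\leftarrow2r$.
> 3. *Descent.* Set $\lambda_1=\mu_0$ and $\lambda_{t+1}=\mathrm{Step}\big(\lambda_t,\,r(n-t)/n^{3/2}\big)$ for $t=1,\dots,n$. Set $\rho\leftarrow\lambda_n$.
>
> **Output** after $T$ queries: the current $\rho$, denoted $\hat\mu_T$.

The last descent step has length zero and only updates $G$.

To interpret the betting phase, consider a Hilbert space. There the bet $\mu-\rho$ is the stake $a$ times the sum of the accepted outcomes, and it is doubled only when one round would win more than $4a$. By convexity, such a win certifies that the error of $\rho$ exceeds $4aG$. Since $\rho$ is the output of the previous stage, its error is already small, so the stake cannot grow too far.

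Several ingredients have Euclidean precedents. Doubling an unknown scale appears in Streeter and McMahan (2012) and Chzhen et al. (2023). Bounding the error by the distance travelled follows Carmon and Hinder (2022). The descent schedule, and the moving-comparator argument used to analyse it, are due to Zamani and Glineur (2023).

### 3.3. Theoretical Results

We first show that some change to (3) is necessary.

**Theorem 1.** *Let $d=1$, $L=1$, $w_0=5/2$ and $\mu_0=\frac12(\delta_{-1}+\delta_0)$. There exist $\kappa>0$ and a $W$-Lipschitz functional $\mathcal F:\mathcal P_2\to\mathbb R$ with the following properties. It is convex along geodesics and under mixtures, and has a unique minimiser $\pi$. It is differentiable at every iterate of (3), with $|c_t|\le1$. Yet*

$$\mathcal F(\mu_t)-\mathcal F(\pi)>\kappa\quad\text{for all }t,\qquad\lim_{T\to\infty}\mathcal F(\bar\mu_T)-\mathcal F(\pi)=\kappa.$$

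*Proof.* See App. B.1.

Thus Assumption B.1 cannot be removed from (4), even if one asks only for convergence. Rescaling gives an example for every $w_0>0$.

Our positive results use the following assumptions.

**Assumption 1.** The functional $\mathcal F$ is proper and geodesically convex, and has a minimiser $\pi$.

**Assumption 2.** A subgradient is available at every measure queried by the algorithm.

Assumption 2 says only that the algorithm is well defined. It is also implicit in (3).

**Theorem 2.** *Run Algorithm 1 with $\xi_t$ a subgradient at $\mu_t$ of a functional $\mathcal F_t$, which may change arbitrarily with $t$. Then, for every $T\ge1$ and $\nu\in\mathcal P_2$, with $M=W(\delta_m,\nu)$,*

$$\sum_{t=1}^T\frac{\mathcal F_t(\mu_t)-\mathcal F_t(\nu)}{L_t}\le B_T(\nu):=w_0+M\sqrt{(T+1)\ln\Big(1+\frac{24(T+1)^2M^2}{w_0^2}\Big)}.$$

*In particular, if $\mathcal F_t=\mathcal F$ satisfies Assumptions 1 and 2, then*

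$$\frac1T\sum_{t=1}^T\mathcal F(\mu_t)-\mathcal F(\pi)\le\frac{B_T(\pi)}{T}\max_{t\le T}L_t.$$

*Proof.* See App. B.2.

This is the rate in (4) without Assumption B.1. It also bounds $\mathcal F(\bar\mu_T)-\mathcal F(\pi)$ when $\mathcal F$ is convex under mixtures. A second moment replaces the first moments in (4), while an $L^2$ bound on the gradient replaces the pointwise bound. The normalisation $L_t=\|\xi_t\|$ (cf. Orabona, 2023) requires no prior bound at all.

We now state the main result. From here on, let

$$D=W(\mu_0,\pi),\qquad\bar D=\max\{D,r_0\},\qquad J=\log_2(7\bar D/r_0).$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $G_T$ be the largest norm among the first $T$ subgradients. For every $T\ge J+2$, Algorithm 2 satisfies*

$$\mathcal F(\hat\mu_T)-\mathcal F(\pi)\le\frac{27\,G_T\,\bar D}{\sqrt{T-J}}. \tag{5}$$

*Moreover, every queried measure lies within distance $43\bar D$ of $\pi$.*

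*Proof.* See App. B.3.

If $r_0\le D$ and $T\ge2J$, the right-hand side of (5) is at most

$$39\,G_T\,W_2(\mu_0,\pi)/\sqrt T.$$

This is (1) up to a constant. Unlike (4), it has no logarithmic factor, improves with a warm start, and concerns a single iterate. The input $r_0$ can be taken extremely small, since halving it costs one additional query in the bound. By the last statement of the theorem, the subgradients need only be bounded on a ball.

The order of (5) is optimal. Take $\mathcal F(\mu)=f(m(\mu))$ with $f$ convex and $L$-Lipschitz, and let $\pi$ be a translate of $\mu_0$ whose mean minimises $f$. A query then reveals one subgradient of $f$. For $d>T$, every deterministic method with $T$ such queries has worst-case error $\Omega(LD/\sqrt T)$, even when $L$ and $D$ are known (Nemirovski and Yudin, 1983).

For the KL divergence, Assumption 2 is a real restriction, because explicit steps can destroy the regularity of a density (Xu and Li, 2024). We can avoid it by treating the entropy with Gaussian noise. The *Langevin version* of Algorithm 2 makes two changes.

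- It fixes $G=L$. The operation $\mathrm{Step}(\mu,a)$ forms $\tilde\mu=\mu*\mathcal N(0,\frac{2a}{L}I)$ and returns $(\mathrm{id}-\frac aL\nabla U)_\#\tilde\mu$.
- The descent phase takes $n$ steps from $\mu_0$ with $a=r/\sqrt n$. It sets $\rho$ to the uniform mixture of the $n$ measures $\tilde\mu$ formed in these steps.

**Theorem 4.** *Let $\pi\propto e^{-U}$, where $U$ is convex and $L$-Lipschitz. For every $\mu_0\in\mathcal P_2$, $r_0>0$ and $T\ge J+2$, the output of the Langevin version after $T$ steps satisfies*

$$\mathrm{KL}(\hat\mu_T|\pi)\le\frac{27\,L\,\bar D}{\sqrt{T-J}}.$$

*Proof.* See App. B.4.

### 3.4. Practical Implementation

Algorithm 1 adds one scalar average per iteration to (3). Algorithm 2 solves at most two optimal transport problems per betting round, and one more per stage. These involve only measures it has already constructed. The theoretical Fuse schedule also uses such distances. Neither of our algorithms evaluates $\mathcal F$.

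Theorems 2 and 3 allow $\mu_0$ to be an empirical measure. They therefore apply exactly to $N$ particles whenever Assumption 2 holds there, and the transport problems become assignment problems. For the KL divergence, our results concern the infinite-particle regime, as does (4).

## 4. Discussion

With a separate wealth for each particle, coin sampling can fail on a Lipschitz, geodesically convex functional. With shared wealth, geodesic convexity is enough, and the optimally tuned rate is attainable up to a constant, which we have not optimised.

Several questions remain open. The functional in Theorem 1 is not a KL divergence, so it does not decide whether (3) converges in that case. We do not treat kernelised gradients, or the finite-particle error of the Langevin version. Finally, Fuse also has guarantees for smooth and stochastic problems, whereas Theorem 3 addresses the nonsmooth, exact-gradient setting of (4).

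## Appendix A. Background

We use two published results.

**Lemma A.1** (Orabona and Pál, 2016, Corollary 5). *Let $c_0,\dots,c_T$ lie in the unit ball of a Hilbert space, and let $w_0>0$. Set*

$$z_t=\frac1{t+1}\Big(w_0+\sum_{s<t}\langle c_s,z_s\rangle\Big)\sum_{s<t}c_s.$$

*Then, for every $u$,*

$$\sum_{t=0}^T\langle c_t,u-z_t\rangle\le w_0+\|u\|\sqrt{(T+1)\ln\big(1+24(T+1)^2\|u\|^2/w_0^2\big)}.$$

**Lemma A.2** (Durmus et al., 2019, Lemma 5). *Let $\mathcal H(\mu)=\int\mu\ln\mu$. Let $\mu,\nu\in\mathcal P_2$ with $\mathcal H(\nu)<\infty$, let $\eta>0$, and set $\tilde\mu=\mu*\mathcal N(0,2\eta I)$. Then*

$$W^2(\tilde\mu,\nu)\le W^2(\mu,\nu)-2\eta\big(\mathcal H(\tilde\mu)-\mathcal H(\nu)\big).$$

We also need two elementary estimates. The first is standard. The second is a form of the nonnegative curvature of $\mathcal P_2$ (Ambrosio et al., 2008, Section 7.3).

**Lemma A.3.** *Let $\xi$ be a subgradient at $\mu$, let $G>0$ with $G\ge\|\xi\|$, and let $\mu^+=(\mathrm{id}-a\xi/G)_\#\mu$ with $a\ge0$. Then $W(\mu,\mu^+)\le a$. For every $\nu$ in the domain of $\mathcal F$, we have $\mathcal F(\mu)-\mathcal F(\nu)\le G\,W(\mu,\nu)$ and*

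$$W^2(\mu^+,\nu)\le W^2(\mu,\nu)-\frac{2a}G\big(\mathcal F(\mu)-\mathcal F(\nu)\big)+a^2.$$

*Proof.* The first claim holds because $\|a\xi/G\|\le a$. The second follows from (2) and the Cauchy-Schwarz inequality. For the third, take $\gamma$ from (2), bound the left-hand side by $\int|x-a\xi(x)/G-y|^2\,\mathrm d\gamma$, and expand the square. ∎

**Lemma A.4.** *Let $\mu'=\mathrm{Double}(\mu,\rho)$. Then $W(\mu',\rho)\le2W(\mu,\rho)$ and, for every $\nu\in\mathcal P_2$,*

$$W^2(\mu',\nu)\le2W^2(\mu,\nu)-W^2(\rho,\nu)+2W^2(\mu,\rho).$$

*Proof.* The coupling $(2X-Z,Z)$ gives the first claim. By the gluing lemma, we may take $Y\sim\nu$ on the same probability space with $(X,Y)$ optimal. Take expectations in the identity

$$|2X-Z-Y|^2=2|X-Y|^2-|Z-Y|^2+2|X-Z|^2,$$

and use $\mathbb E|Z-Y|^2\ge W^2(\rho,\nu)$. ∎

## Appendix B. Theoretical Results

### B.1. Proof of Theorem 1

We construct $\mathcal F$ so that the particle started at $-1$ jumps over the particle started at $0$ in every round, while both converge to $0$.

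**A sequence of slopes.** Set $p_3=1$. For odd $t\ge3$, define $S_t$, $b_t>0$ and $p_{t+2}$ by

$$S_t=p_t+\frac t{p_t},\qquad b_t(b_t+S_t)=2+\frac2{2t-1},\qquad p_{t+2}=p_t+b_t. \tag{6}$$

Since $S_t\ge2\sqrt t$, we have $b_t\le6/(5\sqrt t)$. Thus $b_t<1$ and $b_t\to0$.

We claim that $b_t$ is decreasing. Write $b=b_t$, $p=p_t$ and $p'=p_{t+2}$. Then (6) reads $bp'+bt/p=2+2/(2t-1)$. Since $pp'\ge1$, this gives $bp'>2/(t+1)>1/(2t-1)$. Hence

$$p'(S_{t+2}-S_t)=bp'+2-\frac{bt}p=2bp'-\frac2{2t-1}>0.$$

So $S_t$ increases while $b_t(b_t+S_t)$ decreases, which proves the claim.

**The functional.** Define $V'=-1$ on $(-\infty,-1]$, $V'=0$ on $[0,\infty)$, and $V'(-\frac1{2t})=-b_t$ for odd $t\ge3$, with linear interpolation in between. Set $V(0)=0$. Then $V$ is convex and $1$-Lipschitz, $V'$ is uniformly continuous, and $V>0$ on $(-\infty,0)$. Let

$$\mathcal F_0(\mu)=\int V\,\mathrm d\mu+\frac1{20}\Big(|m(\mu)|-\min_{z\in\mathbb R}\int|x-z|\,\mu(\mathrm dx)\Big).$$

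For $\pi=\frac12(\delta_{-\epsilon}+\delta_\epsilon)$, we have $\mathcal F_0(\pi)=V(-\epsilon)/2-\epsilon/20$. Since $V'(0)=0$, we can fix $\epsilon\in(0,\frac12)$ so that $\kappa:=-\mathcal F_0(\pi)>0$. Define

$$\mathcal F(\mu)=\max\Big\{\mathcal F_0(\mu),\ -\kappa+\frac\kappa2W_1(\mu,\pi)\Big\}.$$

Then $\mathcal F\ge-\kappa$, with equality exactly at $\pi$. Both terms in the maximum are convex under mixtures.

The quantile map $\mu\mapsto Q_\mu$ is an isometry from $\mathcal P_2(\mathbb R)$ onto a convex subset of $L^2(0,1)$. In these coordinates, $W_1(\mu,\pi)=\int_0^1|Q_\mu-Q_\pi|$ and

$$\mathcal F_0(\mu)=\int_0^1V(Q_\mu)+\frac1{20}\Big(\Big|\int_0^1Q_\mu\Big|+\int_0^{1/2}Q_\mu-\int_{1/2}^1Q_\mu\Big). \tag{7}$$

Both expressions are convex and Lipschitz in $Q_\mu$. Therefore $\mathcal F$ is geodesically convex and $W$-Lipschitz.

Consider $\mu=\frac12(\delta_u+\delta_v)$ with $-1\le u<v\le\frac12$, $u+v\ne0$ and $\mathcal F_0(\mu)>0$. Then $W_1(\mu,\pi)<2$, so $\mathcal F=\mathcal F_0$ near $\mu$. The expression (7) is Fréchet differentiable at $Q_\mu$. With $s=\operatorname{sign}(u+v)$, it gives

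$$\nabla_{W_2}\mathcal F(\mu)(u)=V'(u)+\frac{s+1}{20},\qquad\nabla_{W_2}\mathcal F(\mu)(v)=V'(v)+\frac{s-1}{20}. \tag{8}$$

**The trajectory.** Let $x_t$ and $y_t$ be the particles started at $-1$ and $0$. Then $x_1=-1$ and $y_1=0$. We show by induction that, for $t\ge2$,

$$x_t=\frac{(-1)^t}{2t},\qquad y_t=0\ \ (t\text{ odd}),\qquad0<y_t\le\frac1{4t}\ \ (t\text{ even}). \tag{9}$$

At these positions, including $t=1$, the value $\mathcal F_0(\mu_t)$ equals $V(x_t)/2>0$ for odd $t$, and $y_t/20>0$ for even $t$. So (8) applies. With $b_1=1$, the outcomes received by the two particles are $(b_t,\frac1{10})$ for odd $t$, and $(0,-\frac1{10})$ for even $t$.

For the second particle, the sum of past outcomes is $0$ in odd rounds and $\frac1{10}$ in even rounds. Its wealth is unchanged in odd rounds, and is multiplied by $1-\frac1{100t}$ in even rounds. The wealth therefore stays in $(0,\frac52]$, which gives the claims for $y_t$.

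For the first particle, let $w_t$ be the wealth and $\theta_t$ the sum of outcomes up to round $t$. Then $x_{t+1}=-1+w_t\theta_t/(t+1)$, and neither $w_t$ nor $\theta_t$ changes in even rounds. We have $\theta_1=\theta_2=1$ and $w_1=w_2=\frac52$, so $x_2=\frac14$.

Suppose that $\theta_{t-1}=p_t$ and $w_{t-1}\theta_{t-1}=t-\frac12$ for an odd $t\ge3$, as is true for $t=3$. The bet in round $t$ is then $z=1-\frac1{2t}$, so $x_t=-\frac1{2t}$ and $w_{t-1}=tz/p_t$. By (6), we have $b_t(b_t+S_t)=2/z$ and $\theta_t=p_{t+2}$. Hence

$$w_t\theta_t=z\Big(\frac t{p_t}+b_t\Big)(p_t+b_t)=zt+z\,b_t(b_t+S_t)=t+\frac32.$$

This gives $x_{t+1}=\frac1{2(t+1)}$, and also the hypothesis for $t+2$. The induction is complete.

It follows that $|c_t|\le1$ and $\mathcal F(\mu_t)>0=\mathcal F(\pi)+\kappa$ for all $t$. By (9), $W(\bar\mu_T,\delta_0)\to0$, so $\mathcal F(\bar\mu_T)\to\mathcal F(\delta_0)=0$. ∎

### B.2. Proof of Theorem 2

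Translate so that $m=0$. We work in $L^2(\mu_0)$, and write $\theta_t=\sum_{s=0}^tc_s$ and $a_t=w_{t-1}/(t+1)$. Thus $\varphi_t=a_t\theta_{t-1}$.

Every $c_s$ has norm at most $1$, so $\|\theta_{t-1}\|\le t$. Since $w_t=w_{t-1}\big(1+\langle c_t,\theta_{t-1}\rangle/(t+1)\big)$, every $a_t$ is positive.

For $\theta\in L^2(\mu_0)$, define

$$\sigma(\theta)=\max\Big\{\int\langle x,y\rangle\,\mathrm d\gamma:\ \gamma\text{ is a coupling of }\theta_\#\mu_0\text{ and }\nu\Big\}.$$

The maximisers are exactly the $W$-optimal couplings. We have $\sigma(a\theta)=a\sigma(\theta)$ for $a>0$, and $\sigma(\theta)\le M\|\theta\|$ by the Cauchy-Schwarz inequality. Since $\theta_0$ has mean zero, the independent coupling shows that $\sigma(\theta_0)\ge0$.

Let $\gamma_t$ be the optimal coupling of $\mu_t$ and $\nu$ supplied by (2). By homogeneity,

$$\int\langle x/a_t,y\rangle\,\mathrm d\gamma_t=\sigma(\theta_{t-1}).$$

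The map $x\mapsto x/a_t-\xi_t(x)/L_t$ pushes $\mu_t$ forward to $(\theta_t)_\#\mu_0$. Therefore

$$\int\langle x/a_t-\xi_t(x)/L_t,y\rangle\,\mathrm d\gamma_t\le\sigma(\theta_t).$$

Subtracting the first display from the second, and using (2), we obtain

$$\frac{\mathcal F_t(\mu_t)-\mathcal F_t(\nu)}{L_t}\le\int\Big\langle-\frac{\xi_t(x)}{L_t},y-x\Big\rangle\mathrm d\gamma_t\le\sigma(\theta_t)-\sigma(\theta_{t-1})-\langle c_t,\varphi_t\rangle.$$

The contributions of the changing couplings now telescope, as in the standard proof that follow-the-leader has nonnegative regret. Summing over $t$ gives

$$\sum_{t=1}^T\frac{\mathcal F_t(\mu_t)-\mathcal F_t(\nu)}{L_t}\le M\|\theta_T\|-\sum_{t=1}^T\langle c_t,\varphi_t\rangle.$$

In Lemma A.1, we have $z_0=0$ and $z_t=\varphi_t$ for $t\ge1$. Apply it with $u=M\theta_T/\|\theta_T\|$, or with $u=0$ if $\theta_T=0$. This bounds the right-hand side by $B_T(\nu)$.

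The second claim follows because each $\mathcal F(\mu_t)-\mathcal F(\pi)$ is nonnegative. ∎

### B.3. Proof of Theorem 3

Subtract a constant so that $\mathcal F(\pi)=0$. We isolate two properties, which we will reuse in App. B.4. In both, $\nu$ is any measure in the domain of $\mathcal F$.

**(P1)** For each call $\mu^+=\mathrm{Step}(\mu,a)$, there is a measure $\tilde\mu$, independent of $\nu$, with $W(\tilde\mu,\mu^+)\le a$ and

$$W^2(\mu^+,\nu)\le W^2(\mu,\nu)-\frac{2a}G\big(\mathcal F(\tilde\mu)-\mathcal F(\nu)\big)+a^2.$$

**(P2)** Let $\rho'$ be the output of a descent phase, and let $G'$ be the value of $G$ at its end. Then

$$\mathcal F(\rho')\le\mathcal F(\nu)+\frac{G'}{\sqrt n}\Big(\frac{W^2(\mu_0,\nu)}{2r}+\frac r2\Big),\qquad W(\rho',\pi)\le D+2r.$$

Property (P1) is Lemma A.3 with $\tilde\mu=\mu$.

**Lemma B.1.** *The descent phase satisfies (P2), and $W(\lambda_t,\pi)\le D+r$ for all $t$.*

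*Proof.* Let $h=r/n^{3/2}$. The squared step lengths sum to at most $r^2$. Lemma A.3 with $\nu=\pi$ therefore gives $W^2(\lambda_t,\pi)\le D^2+r^2$.

Set $\nu_0=\nu$. For $1\le t<n$, write $k=n-t$ and define $\nu_t$ as follows. If $\mathcal F(\lambda_t)\le\mathcal F(\nu_{t-1})$, set $\nu_t=\lambda_t$. Otherwise, use geodesic convexity to choose $\nu_t$ with

$$W(\lambda_t,\nu_t)=\frac k{k+1}W(\lambda_t,\nu_{t-1}),\qquad\mathcal F(\nu_t)\le\frac{k\mathcal F(\nu_{t-1})+\mathcal F(\lambda_t)}{k+1}.$$

Let $\Delta_t=\max\{\mathcal F(\nu_t)-\mathcal F(\nu_{t-1}),0\}$ for $t<n$, and let $e_t=W(\lambda_t,\nu_{t-1})/(n-t+1)$ for $t\le n$. In both cases of the construction,

$$W(\lambda_t,\nu_t)\le ke_t,\qquad\mathcal F(\lambda_t)-\mathcal F(\nu_t)\ge k\Delta_t\ge0.$$

Apply Lemma A.3 with step length $hk$ and comparator $\nu_t$. Dividing by $k^2$, and using $G\le G'$, gives

$$e_{t+1}^2\le e_t^2-\frac{2h}{G'}\Delta_t+h^2.$$

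A subgradient is also queried at $\lambda_n$, so $\mathcal F(\lambda_n)-\mathcal F(\nu_{n-1})\le G'e_n\le G'(e_n^2+h^2)/(2h)$. Combining these inequalities,

$$\mathcal F(\lambda_n)-\mathcal F(\nu)\le\sum_{t<n}\Delta_t+\frac{G'(e_n^2+h^2)}{2h}\le\frac{G'(e_1^2+nh^2)}{2h}.$$

Substituting $e_1=W(\mu_0,\nu)/n$ and the value of $h$ proves (P2). ∎

Next, we show that the betting phase certifies the existence of a good measure close to $\rho$.

**Lemma B.2.** *Assume (P1). Suppose that a betting phase with reference $\rho$ ends with scale $r$, and that $G\le G'$ throughout. Let $R=W(\rho,\pi)$. Then $W(\mu,\rho)\le3r$ throughout the phase, and there exists $\nu$ with*

$$W(\nu,\rho)\le4r,\qquad\mathcal F(\nu)\le G'(3R+5r)/\sqrt n.$$

*Proof.* After $j$ acceptances, the current measure and stake satisfy $W^2(\mu,\rho)\le9ja^2$. Indeed, an acceptance preserves this by the test, and a doubling preserves it by Lemma A.4. Let $\bar a=r/\sqrt n$ be the final stake. Then $W(\mu,\rho)\le3a\sqrt n\le3r$ throughout.

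Consider the potential

$$\Psi=\frac{R^2-W^2(\mu,\pi)}{2a},$$

which is initially zero. By (P1), an acceptance increases $\Psi$ by at least $\mathcal F(\tilde\mu)/G'-\bar a/2$.

By Lemma A.4, a doubling from stake $a$ leads to a value of at least

$$\frac{2R^2-2W^2(\mu,\pi)-2W^2(\mu,\rho)}{4a}\ge\Psi-\frac{9na}2.$$

The stakes at which doublings occur sum to less than $\bar a$. All doublings together therefore cost at most $9n\bar a/2$.

The triangle inequality gives $W(\mu,\pi)\ge|R-W(\mu,\rho)|$, so $R^2-W^2(\mu,\pi)\le2R\,W(\mu,\rho)$. The final value of $\Psi$ is thus at most $3R\sqrt n$. Summing over the $n$ accepted steps, we conclude that

$$\frac1{G'}\sum\mathcal F(\tilde\mu)\le3R\sqrt n+5n\bar a=\sqrt n\,(3R+5r).$$

Let $\nu$ be the best of these $n$ measures $\tilde\mu$. It lies within $\bar a\le r$ of an accepted measure, so $W(\nu,\rho)\le4r$. ∎

We now prove by induction that every stage terminates, and that a stage of size $n$ ends with

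$$r\le7\bar D,\qquad\mathcal F(\rho')\le\frac{19}2\cdot\frac{G'\bar D}{\sqrt n}. \tag{10}$$

**The scale in the first stage.** Here $\rho=\mu_0$ and $a=r$. Since $\mathrm{Double}(\mu_0,\mu_0)=\mu_0$, we have $\mu=\mu_0$ until the single acceptance. Property (P1) with $\nu=\pi$ gives $W(\mu^+,\pi)\le D+r$, and hence $W(\mu^+,\mu_0)\le2D+r$. A doubling requires this distance to exceed $3r$, which forces $r<D$. Thus $r\le2\bar D$ throughout.

**The scale in later stages.** By (P2) and the induction hypothesis, $W(\rho,\mu_0)\le2D+14\bar D\le16\bar D$. Line 1 therefore leaves $r\le7\bar D$.

Suppose that a doubling occurs at stake $a$. Property (P1) with $\nu=\rho$, together with $\mathcal F(\tilde\mu)\ge0$, gives

$$9a^2<\frac{2a}G\mathcal F(\rho)+a^2.$$

Thus $a<\mathcal F(\rho)/(4G)$. The measure $\rho$ comes from the stage of size $n/2$, and $G$ never decreases. The new scale therefore satisfies

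$$2a\sqrt n<\frac{\sqrt n\,\mathcal F(\rho)}{2G}\le\frac{19\sqrt2}4\bar D<7\bar D.$$

In every stage, then, $r$ stays in $[r_0,7\bar D]$. So there are finitely many doublings, and the stage terminates.

**The error.** Let $r$ be the final scale of the stage. If $r\ge D/12$, then (P2) with $\nu=\pi$ gives

$$\sqrt n\,\mathcal F(\rho')/G'\le6D+\frac r2\le\frac{19}2\bar D.$$

If $r<D/12$, take $\nu$ from Lemma B.2. Line 1 ensures that $W(\rho,\mu_0)\le3r$. Hence $R\le D+3r$ and $W(\mu_0,\nu)\le7r$. Now (P2) gives

$$\sqrt n\,\mathcal F(\rho')/G'\le3(D+3r)+5r+\frac{49r}2+\frac r2=3D+39r<\frac{25}4D.$$

This completes the proof of (10).

**Counting queries.** The scale never decreases, so the entire run contains at most $J$ doublings. Each doubling uses one query, and a stage of size $n$ uses $2n$ further queries. The stages of size at most $n$ therefore use at most $4n-2+J$ queries in total.

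For $T\ge J+2$, at least one stage is complete. Let $n$ be the size of the last completed stage. The next one is incomplete, so $T<8n+J$. By (10),

$$\mathcal F(\hat\mu_T)\le\frac{19\sqrt8}2\cdot\frac{G_T\bar D}{\sqrt{T-J}}\le\frac{27\,G_T\bar D}{\sqrt{T-J}}.$$

Finally, betting queries lie within $R+3r\le D+6r\le43\bar D$ of $\pi$, by Lemma B.2. Descent queries lie within $D+r$ of $\pi$, by Lemma B.1. ∎

### B.4. Proof of Theorem 4

The proof of (5) uses only (P1), (P2), Lemma A.4 and the monotonicity of $G$. It therefore suffices to verify (P1) and (P2) with $G=G'=L$, for

$$\mathcal F(\mu)=\mathrm{KL}(\mu|\pi)=\mathcal H(\mu)+\int U\,\mathrm d\mu+\ln\int e^{-U}.$$

The measure $\tilde\mu$ has a density, so $\nabla U$ is defined $\tilde\mu$-almost everywhere. By convexity of $U$, it is a subgradient of $\mu\mapsto\int U\,\mathrm d\mu$ at $\tilde\mu$, of norm at most $L$. Lemma A.3 gives $W(\tilde\mu,\mu^+)\le a$ and

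$$W^2(\mu^+,\nu)\le W^2(\tilde\mu,\nu)-\frac{2a}L\Big(\int U\,\mathrm d\tilde\mu-\int U\,\mathrm d\nu\Big)+a^2.$$

Combining this with Lemma A.2, for $\eta=a/L$, proves (P1).

Let $\tilde\lambda_1,\dots,\tilde\lambda_n$ be the smoothed measures in a descent phase, where $a=r/\sqrt n$. Sum (P1) over the phase, and use convexity of the KL divergence under mixtures. This gives

$$\mathcal F(\rho')-\mathcal F(\nu)\le\frac1n\sum_{t=1}^n\big(\mathcal F(\tilde\lambda_t)-\mathcal F(\nu)\big)\le\frac{L\big(W^2(\mu_0,\nu)+na^2\big)}{2an}=\frac L{\sqrt n}\Big(\frac{W^2(\mu_0,\nu)}{2r}+\frac r2\Big).$$

Taking $\nu=\pi$ in (P1) also gives $W(\tilde\lambda_t,\pi)\le\sqrt{D^2+r^2}+a\le D+2r$ for every $t$. Since $W^2(\cdot,\pi)$ is convex under mixtures, the same bound holds for $\rho'$. This proves (P2), and hence the theorem. ∎
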